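# Fixed-Budget Constrained Best Arm Identification in Grouped Bandits: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the fixed-budget problem of finding the best arm among those whose attribute means all exceed a threshold. Mukherjee and Moharir (2026) state a lower bound for this problem and a matching upper bound for their algorithm FCSR. We first give a short proof of a stronger lower bound. The upper bound is false as stated, for every choice of the algorithm's parameters. We prove a corrected version from one maximal inequality and one event per arm. For the parameters used in their experiments, it gives their inequality, constant included, once the budget is large enough. Counterexamples show that the new dependence of the required budget on the number of attributes is necessary.

## 1 Introduction

In fixed-budget best arm identification, a learner draws $T$ samples and then names an arm. In the grouped version, each of $K$ arms has $M$ attributes, which are sampled separately. An arm is acceptable only if every attribute has mean above a threshold. For example, one may want the best supplier among those whose every product meets a quality standard.

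Mukherjee and Moharir (2026), cited below as MM, introduce a hardness parameter $H_{FC}$ and the algorithm Feasibility Constrained Successive Rejects (FCSR). Their main theorem bounds the error probability of FCSR by $3K^2\exp(-cT/(\log(K)H_{FC}))$. A companion theorem gives a lower bound of the same form.

**Our Contributions.** We prove the lower bound at full strength, with better constants and no condition on the budget (Theorem 1).

We do not prove the upper bound exactly as printed, because that statement is false (Proposition 3). The constant $c$ must depend on how FCSR divides its budget, and the budget must be larger when there are many attributes. Theorem 2 is a corrected statement for the same algorithm and the same $H_{FC}$. Section 4.3 says which of its changes we show to be necessary.

MM use three separate probabilistic analyses: a stopping-time argument iterated over rounds, an imported guarantee for thresholding bandits, and a union bound over rounds and arms. Our proof uses one maximal inequality for a random walk, and all reasoning about the algorithm is deterministic. It imports no bandit theorem.

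**Related Work.** The algorithm and its three ways of failing are due to MM. So is the observation that the best arm can look infeasible only after its feasibility budget is spent. We know of no other analysis of FCSR.

The pigeonhole argument for Successive Rejects is from Audibert et al. (2010). Locatelli et al. (2016) introduced the thresholding rule APT and analyzed it by comparing indices on a time-uniform concentration event. Ouhamma et al. (2021) obtain a sharper exponent by adding up the times the indices need to reach a given level. Our count of APT samples draws on both arguments. Neither result applies directly, because FCSR keeps sampling an attribute precisely when it looks infeasible. Our maximal inequality is a variant of the standard technique of stitching linear boundaries (Howard et al., 2021).

The lower bound combines known ideas. Flipping one arm at a time is from Carpentier and Locatelli (2016). Gaps proportional to the square root of the rank appear in Audibert et al. (2010). Kaufmann et al. (2016), Barrier et al. (2023) and Degenne (2023) derive fixed-budget lower bounds from divergence inequalities, as we do.

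## 2 PROBLEM FORMULATION

**Constrained Grouped Bandit Setting.** Let $K\ge2$, $M\ge1$ and $[K]=\{1,\dots,K\}$. Attribute $(i,j)\in[K]\times[M]$ produces i.i.d. rewards with mean $\mu_{i,j}$, independently of the other attributes. Each reward $X$ is $R$-sub-Gaussian, meaning that $\mathbb E e^{t(X-\mathbb EX)}\le e^{R^2t^2/2}$ for all real $t$.

Arm $i$ has mean $\mu_i=\frac1M\sum_j\mu_{i,j}$. Given a threshold $\tau$, the arm is *feasible* if $\mu_{i,j}>\tau$ for all $j$. We write $i^\star$ for the feasible arm of largest mean, which is assumed unique. If no arm is feasible, $i^\star=0$.

**Objective.** The learner samples one attribute at a time, with budget $T$, and outputs $I_T\in\{0,\dots,K\}$. Its error probability is $\mathbb P(\mathrm{err})=\mathbb P(I_T\ne i^\star)$.

## 3 LOWER BOUND

**Complexity Parameter Definitions.** An arm is *risky* if it is infeasible and its mean is at least $\mu_{i^\star}$. When $i^\star=0$, every arm is risky. Let $\mathcal R$ be the set of risky arms. Index the arms by decreasing mean, with risky arms first in case of ties, so that $i^\star=|\mathcal R|+1$ unless $i^\star=0$. We call the arms $i\ge|\mathcal R|+2$ *sub-optimal*.

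Put $\Delta_i=\mu_{i^\star}-\mu_i$ for sub-optimal $i$. Put $\bar\Delta_{i,j}=|\mu_{i,j}-\tau|$ and $H_{\rm tbp}(i)=\sum_j\bar\Delta_{i,j}^{-2}$. Following MM, define

$$H_2^R=\max_{i\ge|\mathcal R|+2} i\Delta_i^{-2},\qquad H_f=\frac K{\log K}\max_j\bar\Delta_{i^\star,j}^{-2},\qquad H_{\rm tbp}=K\max_{i\text{ infeasible}}H_{\rm tbp}(i),$$

and $H_{FC}=\max\{H_2^R,H_f,H_{\rm tbp}\}$. Empty maxima are $0$, and $H_f=0$ if $i^\star=0$.

**Theorem 1 (Lower Bound).** *Let $K\ge2$, $M,T\ge1$ and $a,R>0$. For every learner there is an instance $\mathcal G$, with Gaussian rewards of variance $R^2$ and $H_{FC}(\mathcal G)\le a$, such that*

$$\mathbb P_{\mathcal G}(\mathrm{err})\ge\frac14\exp\Big(-\frac{4T}{R^2a\log K}\Big)\ge\frac14\exp\Big(-\frac{4T}{R^2\log(K)H_{FC}(\mathcal G)}\Big).$$

*If $\tau=3/8$ and $a\ge256K$, the same holds with Bernoulli rewards and with $20$ in place of $4/R^2$.*

*Proof Sketch and Discussion.* We take feasible arms with gaps $\sqrt{k/a}$. Some arm $k\ge2$ receives at most $2T/(k\log K)$ samples in expectation, and we raise it above the best arm. Appendix A has the full proof.

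Theorem 1 of MM gives $\frac16\exp(-1200T/(\log(K)H_{FC}(\mathcal G)))$ for $K=M$ and large $T$. It follows from ours with $R=1/2$, the sub-Gaussian parameter of their Bernoulli instances.

## 4 FEASIBILITY CONSTRAINED SUCCESSIVE REJECTS

### 4.1 Notation

Let $\hat\mu_{i,j}(n)$ be the average of the first $n$ rewards of attribute $(i,j)$. All rewards are drawn in advance, so this is defined for every $n\ge1$.

The *count* of an attribute is the number of its rewards observed so far. At count $n$, its *index* is $\sqrt n\,|\hat\mu_{i,j}(n)-\tau|$. We omit $n$ when it is the current count, and set $\hat\mu_i=\frac1M\sum_j\hat\mu_{i,j}$. Arm $i$ *looks feasible* if $\hat\mu_{i,j}>\tau$ for all $j$.

### 4.2 Algorithm description

FCSR has parameters $f,g\in(0,1)$. Each arm has a feasibility budget of $\lfloor fT/K\rfloor$ samples for the whole run. Let $n_0=0$ and

$$\bar n=\frac12+\sum_{k=2}^K\frac1k,\qquad n_r=\Big\lceil\frac{(1-f)T}{\bar n\,(K+1-r)}\Big\rceil,\qquad \Delta n_r=n_r-n_{r-1}.$$

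In round $r=1,\dots,K-1$, each surviving arm goes through three phases.

1. **Uniform phase.** The arm is given $\lfloor(1-g)\Delta n_r\rfloor$ samples, plus an equal share of the feasibility budget left by the arm just eliminated. These are divided equally among its attributes, rounding down.
2. **APT phase.** An attribute of smallest index is sampled. This is done $\lfloor g\Delta n_r\rfloor$ times.
3. **Feasibility phase.** The first attribute with $\hat\mu_{i,j}\le\tau$ is sampled, and the sample is charged to the arm's feasibility budget. This repeats until the arm looks feasible or that budget is spent.

The score of arm $i$ is $\hat\mu_i$ if it looks feasible and $\min_j\hat\mu_{i,j}$ otherwise. Each round ends by eliminating an arm of lowest score. FCSR returns the last arm if it looks feasible, and $0$ otherwise.

### 4.3 Theoretical Analysis

Theorem 2 of MM asserts, for all $f,g\in(0,1)$ and with $c=1/(32R^2)$, that

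$$\mathbb P(\mathrm{err})\le3K^2\exp\Big(-\frac{cT}{\log(K)H_{FC}}\Big)\tag{1}$$

whenever

$$T\ge\max\Big\{256H_{\rm tbp}R^2\log((\log T+1)M),\ \frac{4K^2M}f,\ \frac{K\max\{1/H_{\rm tbp},1/H_2^R\}}{\log K}\Big\}.\tag{2}$$

To state the corrected theorem, put

$$\gamma=\min\{3f,\ (1-f)g,\ (1-f)(1-g)\},\qquad c_0=\frac\gamma{7R^2},\qquad A=55\log_2\frac{KM}\gamma .$$

**Theorem 2 (Performance of FCSR).** *Let $K\ge2$, $M\ge1$ and $f,g\in(0,1)$. If*

$$T\ge40K^2M\log(K)/\gamma,\tag{3}$$

*then*

$$\mathbb P(\mathrm{err})\le KA^{2M}\exp\Big(-\frac{c_0T}{\log(K)H_{FC}}\Big).\tag{4}$$

*If in addition $0<c<c_0$ and*

$$T\ge\frac{2\log(A)\log(K)}{c_0-c}\max\{MH_f,\ MH_2^R,\ H_{\rm tbp}\},\tag{5}$$

*then (1) holds, even with $K$ in place of $3K^2$.*

*Proof Sketch.* We summarize the noise of each attribute by its largest normalized squared deviation. An arm can mislead FCSR, in any round, only if one fixed sum of such variables is large. A Chernoff bound for each arm finishes the proof, which is given in Appendix B.

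**Remark 1.** MM run FCSR with $f=0.2$ and $g=0.3$. Then $\gamma=0.24$ and $c_0>1/(32R^2)$. For these parameters, (1) holds with their constant under (3) and (5).

**Remark 2.** Condition (5) can be dropped if $c$ may also depend on $M$. Choose $p=p(M,\gamma)\ge1$ such that $KA^{2M}\le(3K^2)^p$ for all $K\ge2$. Since $\mathbb P(\mathrm{err})\le\mathbb P(\mathrm{err})^{1/p}$, inequality (4) gives (1) with $c=c_0/p$.

The next result, proved in Appendix C, shows why a correction is needed. It plays no part in the proof of Theorem 2.

**Proposition 3 (Counterexamples).** *Fix $f,g\in(0,1)$. Let $R=1$, $\tau=0$ and $N=\lceil160/\gamma\rceil$.*

*(i) If $c\ge3(1-f)$, there is an instance on which (2) holds and (1) fails for all large $T$.*

*(ii) There are instances with $K=2$, $M\to\infty$ and $T=NM$ on which (2) and (3) hold and $\mathbb P(\mathrm{err})\to1$. On them $H_f$ is constant, while $MH_2^R$ and $H_{\rm tbp}$ are bounded.*

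*(iii) There are instances with $K=2$, $M\to\infty$ and $T=NM$ on which (3) holds and $\mathbb P(\mathrm{err})\to1$. On them $H_2^R$ is constant, while $MH_f$ and $H_{\rm tbp}$ are bounded.*

By (i), no positive constant $c$ works for all $f$. By (ii), condition (2) does not imply (1) for any $f,g$ and any $c>0$ independent of $M$. By (ii) and (iii), neither factor $M$ in (5) can be replaced by a smaller power of $M$.

Conditions (3) and (5) also differ from (2) in logarithmic factors and in constants depending on $f$, $g$ and $c$. We do not claim that these, or the value of $c_0$, are optimal.

## 5 CONCLUSIONS

For fixed $f,g$ and large budgets, FCSR attains the worst-case optimal exponent $T/(R^2\log(K)H_{FC})$ up to a constant factor, as MM claimed. This follows from one maximal inequality and a deterministic argument. The budget at which the guarantee begins grows with $MH_f$ and $MH_2^R$, and for FCSR this cannot be avoided.

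---

# Supplementary Material

## A PROOF OF LOWER BOUND

We use two standard facts (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

- For probability measures $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.
- Let $P,Q$ be the laws of a learner's history under reward distributions $(\nu_{i,j})$ and $(\nu'_{i,j})$. Let $C_{i,j}$ be the final counts. Then $\mathrm{KL}(P,Q)=\sum_{i,j}\mathbb E_P[C_{i,j}]\,\mathrm{KL}(\nu_{i,j},\nu'_{i,j})$.

**Step 1: The instances.** Let $d_k=\sqrt{k/a}$ and fix $b\ge\tau+2d_K$. All attributes of an arm have the same mean. In $\mathcal G^1$, arm $1$ has mean $b$ and each arm $k\ge2$ has mean $b-d_k$. For $k\ge2$, obtain $\mathcal G^k$ from $\mathcal G^1$ by moving arm $k$ to $b+d_k$.

In all these instances every arm is feasible, so $H_{\rm tbp}=0$. Also $H_f\le K/(4d_K^2\log K)\le a$. In $\mathcal G^k$, the arm of rank $l\ge2$ has gap at least $d_l$: if $l>k$ it is arm $l$, and if $l\le k$ its gap is at least $d_k$. Hence $H_{FC}(\mathcal G^k)\le a$ for all $k\in[K]$.

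Moving arm $k$ costs divergence at most $\kappa d_k^2$ per sample, where $\kappa=2/R^2$ for Gaussian rewards. In the Bernoulli case $d_K\le1/16$, so we may take $b=1/2$. The divergence is then $2d_k\log\frac{1+2d_k}{1-2d_k}\le\frac{8d_k^2}{1-2d_k}$, so $\kappa=10$ works.

**Step 2: A change of measure.** Let $t_k$ be the expected number of samples of arm $k$ under $\mathcal G^1$. We have $\sum_kt_k\le T$ and $\sum_{k=2}^K1/k\ge\frac12\log K$, so some $k\ge2$ satisfies $kt_k\le2T/\log K$. For this $k$,

$$\mathbb P_{\mathcal G^1}(I_T\ne1)+\mathbb P_{\mathcal G^k}(I_T=1)\ge\frac12e^{-\kappa t_kd_k^2}\ge\frac12\exp\Big(-\frac{2\kappa T}{a\log K}\Big).$$

Both events on the left are errors, and one of them has probability at least half the right side. ∎

## B PROOF OF UPPER BOUND ON FCSR ERROR

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches level $z>0$ with probability at most $1/z$.

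**Lemma 4 (Maximal inequality).** *Let $W_n$ be the partial sums of i.i.d. $1$-sub-Gaussian variables with mean $-\delta\le0$. For $1\le m\le T$, let*

$$Y=\max\{W_n^2/n:\ m\le n\le T,\ \ \delta W_{n'}\ge0\text{ for some }n'\ge n\}.$$

*Then $\mathbb Ee^{3Y/7}\le55L$, where $L=\log_4(4T/m)$.*

When $\delta=0$, the condition involving $n'$ holds automatically.

*Proof.* Fix $y>0$. For real $\lambda$, put $U_n=\lambda W_n-\lambda^2n/2$, and let $\sigma$ be the first $n$ with $U_n\ge4y/9$. A step $X$ of the walk satisfies

$$\mathbb Ee^{(\delta+t)X}\le e^{(t^2-\delta^2)/2}\le e^{t^2/2}\qquad(t\in\mathbb R).$$

Use this with $t=\lambda$ up to time $\sigma$ and with $t=0$ afterwards. It shows that $Q^\lambda_n=\exp(\delta W_n+U_{\min(n,\sigma)})$ is a supermartingale started at $1$.

Suppose $Y\ge y$, as witnessed by $n\le n'$. Take

$$l=\lfloor\log_4(n/m)\rfloor,\qquad\lambda=\pm\tfrac23\sqrt{y/(4^lm)},$$

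with the sign of $W_n$. Then $s=|\lambda|\sqrt{n/y}$ lies in $[2/3,4/3]$, so $U_n\ge(s-s^2/2)y\ge4y/9$. Therefore $\sigma\le n\le n'$ and $Q^\lambda_{n'}\ge e^{4y/9}$.

This $\lambda$ belongs to a fixed set of at most $2L$ values. Ville's inequality thus gives $\mathbb P(Y\ge y)\le2Le^{-4y/9}$. Since $\frac49-\frac37=\frac1{63}$,

$$\mathbb Ee^{3Y/7}\le1+\frac37\int_0^\infty2Le^{-y/63}\,dy=1+54L\le55L.\qquad∎$$

**Proof of Theorem 2.** Dividing the rewards and $\tau$ by $R$ does not change the decisions of FCSR, so assume $R=1$. Assume also $H_{FC}<\infty$, since otherwise there is nothing to prove. Put

$$x=\frac{\gamma T}{3\log K},\qquad m=\frac{2x}{KM}.$$

**Step 1: Sample counts.** Round $r$ has $k=K+1-r$ surviving arms. From $\bar n\le\log_2K$ and (3),

$$\min\{g,1-g\}\,n_r-KM\ge\Big(\log2-\frac1{40}\Big)\frac{\gamma T}{k\log K}\ge\frac{2x}k .$$

Rounding costs an arm at most $M$ samples in each uniform phase and one sample in each APT phase. This gives two facts.

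- **(U)** After its uniform phase in the round with $k$ survivors, an arm has count at least $2x/(kM)$ on every attribute.
- **(P)** The first APT phase of each arm has at least $2x/K$ samples.

No arm receives more than $n_{K-1}+fT\le T$ samples. So after an arm's first uniform phase, all its counts lie in $[m,T]$.

By (3), $m\ge1$. The definition of $\gamma$ gives $\gamma/3+2\gamma\le1$, that is, $\gamma\le3/7$. Together with $\log K\le K/e$, this yields $4T/m=6KM\log(K)/\gamma\le(KM/\gamma)^2$. The bound in Lemma 4 is therefore at most $A$.

**Step 2: One event per arm.** For every attribute define

$$Y_{i,j}=\max_{m\le n\le T}n\,(\hat\mu_{i,j}(n)-\mu_{i,j})^2 .$$

For each risky arm $i$, fix an attribute $j_i$ with $\mu_{i,j_i}<\tau$ and define

$$Y_i'=\max\{n\,(\hat\mu_{i,j_i}(n)-\tau)^2:\ m\le n\le T,\ \ \hat\mu_{i,j_i}(n')\ge\tau\text{ for some }n'\ge n\}.$$

Each of these variables satisfies $\mathbb Ee^{3Y/7}\le A$. This is Lemma 4, applied to the centered rewards for $Y_{i,j}$ and to the rewards minus $\tau$ for $Y'_i$. Variables belonging to different attributes are independent.

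Assign to each arm a statistic $V_i$, a hardness $h_i$ and an exponent $p_i$:

| Arm $i$ | $V_i$ | $h_i$ | $p_i$ |
|---|---|---|---|
| best | $\sum_jY_{i,j}$ | $H_f$ | $M$ |
| sub-optimal | $\sum_j(Y_{i,j}+Y_{i^\star,j})$ | $H_2^R$ | $2M$ |
| risky | $\sum_j\frac{\bar\Delta_{i,j}^{-2}}{H_{\rm tbp}(i)}\big(Y_{i,j}+Y_i'\,\mathbf 1\{j\ne j_i\}\big)$ | $H_{\rm tbp}$ | $2$ |

Then $\mathbb Ee^{3V_i/7}\le A^{p_i}$. In the first two rows this follows from independence. In the last row, $V_i$ is a convex combination of sums of at most two independent variables, so it follows from Jensen's inequality.

Let $\xi$ be the event that $V_i<x/h_i$ for all $i$. By Markov's inequality,

$$\mathbb P(\xi^c)\le\sum_{i=1}^KA^{p_i}\exp\Big(-\frac{c_0T}{h_i\log K}\Big).\tag{6}$$

**Step 3: Consequences of $\xi$.** On $\xi$, the following three statements hold for the surviving arms whenever scores are computed. In each case we show that a failure forces $V_i\ge x/h_i$.

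*(a) The best arm looks feasible.*

Call a pair $(j,n)$ *low* if $m\le n\le T$ and $\hat\mu_{i^\star,j}(n)\le\tau$. A low pair has $n\le Y_{i^\star,j}\bar\Delta_{i^\star,j}^{-2}$.

If (a) fails, the arm has spent all its $\lfloor fT/K\rfloor$ feasibility samples. Each was drawn at a different low pair, and the current counts supply one more low pair. Hence

$$\frac{fT}K\le\sum_jY_{i^\star,j}\bar\Delta_{i^\star,j}^{-2}\le\frac{H_f\log K}K\,V_{i^\star}.$$

As $f\ge\gamma/3$, this gives $V_{i^\star}\ge x/H_f$.

*(b) If $k$ arms survive, among them $i^\star$ and a sub-optimal arm $i\ge k$, then $\hat\mu_i<\hat\mu_{i^\star}$.*

Otherwise, (U) and the Cauchy–Schwarz inequality give

$$\Delta_i\le(\hat\mu_i-\mu_i)+(\mu_{i^\star}-\hat\mu_{i^\star})\le\frac1M\sqrt{\frac{kM}{2x}}\sum_j\Big(\sqrt{Y_{i,j}}+\sqrt{Y_{i^\star,j}}\Big)\le\sqrt{\frac{kV_i}x}.$$

So $V_i\ge x\Delta_i^2/i\ge x/H_2^R$.

*(c) No risky arm looks feasible.*

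Suppose risky arm $i$ looks feasible, and let $n'$ be the current count of $j_i$. Then $\hat\mu_{i,j_i}(n')>\tau$. So the index of $j_i$ was at most $\sqrt{Y_i'}$ throughout the arm's first APT phase. Consider a sample in that phase, drawn from attribute $j$ at count $n$.

If $j=j_i$, then $n\bar\Delta_{i,j}^2\le n'\bar\Delta_{i,j}^2\le Y_{i,j}$.

If $j\ne j_i$, then the index of $j$ was at most that of $j_i$. The triangle inequality gives $\sqrt n\,\bar\Delta_{i,j}\le\sqrt{Y_{i,j}}+\sqrt{Y_i'}$, so $n\bar\Delta_{i,j}^2\le2(Y_{i,j}+Y_i')$.

The samples of one attribute are drawn at distinct positive counts, so these bounds on $n$ also bound their number. Summing over $j$ and using (P),

$$\frac{2x}K\le2H_{\rm tbp}(i)\,V_i .$$

Hence $V_i\ge x/H_{\rm tbp}$.

**Step 4: Conclusion.** Assume $\xi$. If $i^\star=0$, every arm is risky, and FCSR returns $0$ by (c).

Otherwise, consider a round with $k$ survivors that include $i^\star$. By (a), the score of $i^\star$ is $\hat\mu_{i^\star}>\tau$. Let $i$ be the highest-numbered survivor other than $i^\star$.

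- If $i$ is risky, its score is at most $\tau$ by (c).
- If $i$ is sub-optimal, then $i>i^\star$, so $i$ is the highest-numbered of all $k$ survivors and $i\ge k$. By (b), its score is at most $\hat\mu_i<\hat\mu_{i^\star}$.

Thus $i^\star$ is never eliminated, and by (a) it is returned.

It follows that $\mathbb P(\mathrm{err})$ is at most the right side of (6). Since $p_i\le2M$ and $h_i\le H_{FC}$, this proves (4). Under (5) we have $p_i\log A\le(c_0-c)T/(h_i\log K)$ for every $i$. Each of the $K$ terms in (6) is then at most $\exp(-cT/(\log(K)H_{FC}))$. ∎

## C PROOF OF COUNTEREXAMPLES

All reward distributions below are $1$-sub-Gaussian, including the constant ones.

**(i) Dependence on $f$.** Take $K=3$ and $M=1$. Arm $1$ is uniform on $\{1,3\}$, arm $2$ is constantly $3/2$, and arm $3$ is constantly $-1$. Then $H_{\rm tbp}=3$ and $H_{FC}=H_2^R=8$, so (2) holds for large $T$.

In round $1$, arm $3$ spends its whole feasibility budget and is eliminated. Arm $1$ always looks feasible, so it receives at most $n_2=\lceil3(1-f)T/8\rceil$ samples. If its first $n_2$ rewards all equal $1$, FCSR returns arm $2$. Hence $\mathbb P(\mathrm{err})\ge2^{-n_2}$.

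For $c\ge3(1-f)$ and large $T$, this exceeds $27\exp(-cT/(8\log3))$, because $\log2<1/\log3$.

**(ii) The term $MH_f$.** Let $\epsilon=1/(3N)$. Every attribute of arm $1$ is $\mathcal N(\epsilon,1)$, and every attribute of arm $2$ is constantly $-\sqrt M$. Then

$$H_f=\frac{18N^2}{\log2},\qquad H_{\rm tbp}=2,\qquad H_2^R=\frac2{(\sqrt M+\epsilon)^2}.$$

The three terms in (2) are $O(\log M)$, $16M/f$ and at most $6M$. Since $N\ge160/\gamma\ge16/f$, both (2) and (3) hold for large $M$.

Let $\sigma_j$ be the first $n$ with $\hat\mu_{1,j}(n)>0$. The reward sum at time $\sigma_j$ is at least the positive part of the first reward. So either $\mathbb E\sigma_j=\infty$, or Wald's identity gives $\epsilon\,\mathbb E\sigma_j\ge1/\sqrt{2\pi}>1/3$. In both cases $\mathbb E\sigma_j>N$.

The $\sigma_j$ are i.i.d., and their law does not depend on $M$. By the law of large numbers, $\sum_j\sigma_j>NM=T$ with probability tending to $1$. On this event arm $1$ never looks feasible, so FCSR errs.

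**(iii) The term $MH_2^R$.** Arm $2$ has $M-2$ attributes with law $\mathcal N(1,1)$, one attribute constantly $M^2$, and one constantly $\eta>0$. Define

$$\beta=\min_{q\in[N]}\mathbb E\max\{G_q,0\}-1>0,\qquad G_q\sim\mathcal N(1,1/q).$$

Every attribute of arm $1$ is constantly $\mu_2+\beta/2$. Then $i^\star=1$, $H_2^R=8/\beta^2$, $H_f\le3/M^2$ and $H_{\rm tbp}=0$.

The uniform phase gives each attribute the same number $q\in[N]$ of samples. The Gaussian attributes then have almost surely positive indices. We can therefore choose $\eta=\eta(M)$ so small that, with probability at least $1-1/M$, every APT sample of arm $2$ goes to the attribute with value $\eta$.

For a Gaussian attribute, the number of $n$ with $\hat\mu_{2,j}(n)\le0$ has mean at most $\sum_{n\ge1}e^{-n/2}<2$. The feasibility budget is at least $8M$. By the law of large numbers, arm $2$ ends up looking feasible with probability tending to $1$.

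On these two events, each Gaussian attribute ends with empirical mean at least $\max\{\hat\mu_{2,j}(q),0\}$. These lower bounds are independent, with mean at least $1+\beta$ and variance at most $1$. By Chebyshev's inequality, $\hat\mu_2>\mu_2+\beta/2=\hat\mu_1$ with probability tending to $1$. Then FCSR eliminates the best arm. ∎

**Remark 3.** Each example corresponds to a step in MM's proof. For (i), their last step drops the budget fractions from the exponents. For (ii), their feasibility lemma uses $G(\theta)<\theta$, although their function $G$ is at least $1$ and $\theta$ can be arbitrarily small. For (iii), they apply a fixed-sample tail bound to arm means that adaptive sampling has biased.
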